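# How Hard Is the Lipschitz Constant of Multi-Head Attention?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz constant of a multi-head self-attention layer is usually bounded by adding the constants of its heads. Castin, Ablin and Peyré (2024) left a finer estimate as an open problem. We show how far such an estimate can go in their mean-field regime, where tokens lie in a ball and the sequence length is arbitrary. For every sufficiently large fixed number of heads $H$, approximating the Lipschitz constant of one layer within a factor $H^c$ is NEXP-hard, where $c>0$ is an absolute constant. Unconditionally, therefore, no deterministic polynomial-time algorithm reaches this accuracy, and nearly extremal inputs may need a stretched-exponential number of distinct tokens. When $H$ is allowed to grow, even a factor $H^{1-\varepsilon}$ is NP-hard to reach. In both constructions the constant of every individual head is known up to an absolute factor.

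## 1. Introduction

Self-attention (Vaswani et al., 2017) is not globally Lipschitz (Kim et al., 2021), so its regularity is studied on a ball of radius $R$. For a single head, Castin et al. (2024) show that the Lipschitz constant grows like $\sqrt n$ with the sequence length $n$, and then saturates at a mean-field value that can be exponential in $R^2$. Their lower bounds for these two regimes come from inputs with only two clusters of tokens.

Actual layers have several heads. For these, Castin et al. (2024, Lemma 3.8) use the triangle inequality and ask for something finer. One might hope for a formula in the weights that is accurate up to an absolute factor, together with extremal inputs made of a few clusters per head.

We prove that neither is possible in the mean-field regime, if the formula is to be efficiently computable. Several heads can connect the tokens of an input along the edges of an exponentially large graph, while the softmax denominators prevent certain tokens from contributing together. Finding the least smooth input then amounts to solving a constraint satisfaction problem of exponential size.

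### 1.1 Contributions

- For a large fixed number of heads $H$, we prove that approximating the mean-field Lipschitz constant within $H^c$ is NEXP-hard (Theorem 4.4). We use one layer, with no mask, bias, positional encoding or feed-forward block.
- We deduce two lower bounds that need no complexity assumption: one on running time, and one on the number of distinct tokens in nearly extremal inputs (Corollary 4.5).
- For any large graph on $H$ vertices, we build an $H$-head layer whose Lipschitz constant is, up to absolute factors, $R^2e^{R^2/2}$ times the independence number (Theorem 3.6). On these layers the triangle inequality loses a factor $O(H)$, and losing only $H^{1-\varepsilon}$ is NP-hard.

### 1.2 Related Work

**Regularity of self-attention.** The mean-field upper bound quoted by Castin et al. (2024) comes from Geshkovski et al. (2023). Yudin et al. (2025) and Emadi (2026) give local bounds that use the attention distribution. Both treat several heads by summation.

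**Hardness of certification.** Computing Lipschitz constants of ReLU networks is NP-hard (Virmaux and Scaman, 2018), and Jordan and Dimakis (2020) derive inapproximability from independent set. Ataei (2026) proves NP-hardness of bounding the output of one head when two tokens range over boxes. Sälzer et al. (2024) prove NEXP-hardness and undecidability results for satisfiability of multi-layer encoders with positional embeddings and feed-forward networks. We know of no earlier hardness result for the Lipschitz constant of a softmax attention layer on a ball.

**Probabilistically checkable proofs.** Our hard constraint systems come from standard tools: the arithmetization of Babai et al. (1991), the gap amplification of Dinur (2007), and the parallel repetition argument of Dinur and Steurer (2014). We only have to check that these tools preserve a translation symmetry. Hardness of translation-invariant constraints on grids is studied by Aharonov and Irani (2022). The main new step here is the passage from constraints to attention (Theorem 4.2).

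### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_R$ for the closed centered ball of radius $R$. Sequences carry the Frobenius norm. The norm of a graph is that of its adjacency matrix. Tokens are indexed by $r,s,t$ and heads by $h$.

## 2. Standard and Mean-Field Multi-Head Self-Attention

### 2.1 The Lipschitz Constant

**Definition 2.1 (Multi-head self-attention).** Let $H$ divide $d$, let $Q_h,K_h,V_h,W_h^\top\in\mathbb R^{(d/H)\times d}$, and put $A_h=K_h^\top Q_h/\sqrt{d/H}$. For $X=(x_1,\dots,x_n)$, set
$$f(X)_s=\sum_{h=1}^HW_hV_h\sum_{t}P^h_{st}x_t,\qquad P^h_{s}=\mathrm{softmax}\big((\langle A_hx_s,x_t\rangle)_t\big).$$
The mean-field map $F$ sends a probability measure $\mu$ to its pushforward by
$$x\mapsto\sum_hW_hV_h\frac{\int y\,e^{\langle A_hx,y\rangle}d\mu(y)}{\int e^{\langle A_hx,y\rangle}d\mu(y)}.$$

We study
$$L=\sup_{n\ge1}\ \mathrm{Lip}\big(f_{|B_R^n}\big).$$

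**Lemma 2.2.** $L$ is the $W_2$-Lipschitz constant of $F$ on probability measures supported in $B_R$.

The proof is in Appendix A.1. An *instance* consists of rational weights and an integer $R$ written in unary. To approximate $L$ within a factor $\lambda$ is to output a number in $[L,\lambda L]$.

### 2.2 Plain Layers

A *plain layer* on $\mathbb R^p$ is given by matrices $A_1,\dots,A_H$ of norm at most $2$, with every $W_hV_h$ replaced by the identity.

Plain layers fit Definition 2.1. Pad $p$ to a perfect square with ignored coordinates, take $d=Hp$, and let $\Pi:\mathbb R^d\to\mathbb R^p$ be a coordinate projection. The choice $Q_h=\sqrt p\,A_h\Pi$ and $K_h=V_h=W_h^\top=\Pi$ gives the same $L$. Further heads can be added with $W_h=0$.

From now on we rescale tokens to $B_1$ and multiply all scores by $\beta=R^2$, which does not change $L$. Let $m^h_s$ and $\mathrm{Var}^h_s$ be the mean and covariance of the tokens under $P^h_s$. The Jacobian of a plain layer is (Castin et al., 2024, Lemma C.2)
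$$(J_X\epsilon)_s=\sum_{h,t}P^h_{st}\Big(\epsilon_t+\beta\langle A_hx_s,\epsilon_t\rangle(x_t-m^h_s)\Big)+\beta\sum_h\mathrm{Var}^h_sA_h\epsilon_s.\tag{1}$$
By convexity of the ball, $L=\sup_X\|J_X\|$. Equation (1) gives
$$\|J_X\|\le5\beta\Big\|\sum_hP^h\Big\|+2\beta H.\tag{2}$$

## 3. Lower Bounds for a Growing Number of Heads

### 3.1 Matched Heads

We first design heads whose most sensitive query–key pairs can be prescribed. The four lemmas of this subsection are proved in Appendix A.

**Definition 3.1 (Matched head).** Let $0<\theta\le1/4$ and let $Z$ be a subspace of $\mathbb R\times\mathbb R^m$. Let $\Theta$ be the symmetric operator on $Z$ such that $\langle\Theta z,z\rangle=\theta(|u|^2-\tau^2)$ for $z=(\tau,u)$. Suppose that linear maps $\Phi,\Psi:Z\to\mathbb R^p$ satisfy
$$\Psi^\top\Psi=\mathrm{Id},\qquad\Psi^\top\Phi=\Theta,\qquad\Phi^\top\Phi=\mathrm{Id}-2\Theta.$$
The associated matched head is defined by
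$$Ax=\Psi z(x),\qquad z(x)=(\mathrm{Id}-\Theta)^{-1}(\Phi+\Psi)^\top x.$$

We have $A\Phi=\Psi$ and $\|A\|\le4\sqrt2/3<1.9$. If $z\in Z$ has $\tau^2=|u|^2=1/2$, then $x=\Phi z$ and $y=\Psi z$ are orthogonal unit vectors with $Ax=y$. These pairs maximize the advantage of a key $y$ over the query $x$ itself.

**Lemma 3.2.** For $x,y\in B_1$ we have $\langle Ax,y-x\rangle\le1$. If this quantity is at least $1-\eta$, with $\eta\le1$, then $z=z(x)=(\tau,u)$ satisfies
$$|x-\Phi z|,\ |y-\Psi z|\le\sqrt{2\eta},\qquad \tau^2,\ |u|^2=\tfrac12+O(\sqrt\eta/\theta).$$

**Lemma 3.3.** Consider matched heads with the same $Z$, $\Theta$ and $\Psi$. For any $X\in B_1^n$ and any choice of one such head $h(s)$ for each row $s$, the matrix $(P^{h(s)}_{st})_{s,t}$ has norm at most $e^{\beta/2}$.

The next lemma identifies the attention weights that matter in an arbitrary input. The number $\lambda_s$ measures, on a logarithmic scale, how many tokens lie near $x_s$.

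**Lemma 3.4.** Consider $H$ matched heads on $\mathbb R^p$, and assume that
$$\eta:=\big(4+2\log H+2p\log(5\beta)\big)/\beta\le1.$$
For every $X\in B_1^n$ there are numbers $\lambda_s$ and a set of *active* triples $(h,s,t)$ with the following properties. The inactive entries contribute a matrix of norm at most $e^{\beta/2}$ to $\sum_hP^h$, and every active triple satisfies:

- (a) $\langle A_hx_s,x_t-x_s\rangle\ge1-\eta$;
- (b) $|\lambda_s-\lambda_t-1|\le\eta$;
- (c) $\langle x_t,x_r\rangle\le\lambda_s-\lambda_r+4\sqrt\eta$ for every $r$.

For lower bounds, we extend the two-cluster example of Castin et al. (2024, Proposition 3.6) to many clusters.

**Lemma 3.5.** Consider a plain layer, finite sets $\mathcal Q,\mathcal K$ of unit vectors, and a set of triples $(h,x,y)$ with $x\in\mathcal Q$ and $y\in\mathcal K$, called *matches*. Assume that each $x$ lies in $\Delta\ge1$ matches, and that for some $\gamma>0$ and $\delta\ge0$:

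1. Every match satisfies $|A_hx|=1$, $\langle A_hx,x\rangle=0$ and $\langle A_hx,y\rangle\ge1-\delta^2$. Moreover, $\langle A_hx,x'\rangle\le-\gamma$ for $x'\in\mathcal Q\setminus\{x\}$, and $\langle A_hx,y'\rangle\le1-\gamma$ for $y'\in\mathcal K\setminus\{y\}$.
2. Every other triple satisfies $\langle A_hx,y-x\rangle\le1-\gamma$.

If $\beta\to\infty$, $\beta\delta^2\to0$ and $H(|\mathcal Q|+|\mathcal K|)e^{-\gamma\beta}\to0$, then
$$L\ge\big(\tfrac14-o(1)\big)\,\Delta\sqrt{|\mathcal Q|/|\mathcal K|}\ \beta e^{\beta/2}.$$

Apply Lemma 3.5 to one query and one key, and combine Lemma 3.3 with (2). For large $\beta$, each head used below, taken alone, has a constant between $\beta e^{\beta/2}/5$ and $6\beta e^{\beta/2}$.

**Rounding.** Our matrices contain square roots. Rounding them to rationals within $\beta^{-2}$ in norm changes every attention weight by a factor between $e^{-2/\beta}$ and $e^{2/\beta}$. This changes the right-hand side of (2), and the estimate of Lemma 3.5, only by a factor $1+o(1)$. We therefore work with the exact matrices.

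### 3.2 Encoding the Independence Number

**Theorem 3.6.** Let $\Gamma$ be a graph with $H$ vertices, $H$ sufficiently large, and let $\alpha(\Gamma)$ be its independence number. One can compute in polynomial time a plain layer with $H$ heads such that, for $R=H^2$,
$$\tfrac15\,\alpha(\Gamma)\le\frac{L}{\beta e^{\beta/2}}\le11\,\alpha(\Gamma).$$
Hence, for every $\varepsilon>0$, approximating $L$ within $H^{1-\varepsilon}$ is NP-hard.

*Proof.* Write $z=(\tau,u_0,\dots,u_H)$. Take $\Theta=\frac14\mathrm{diag}(-1,1,\dots,1)$ and
$$\Psi z=(z,0),\qquad\Phi z=\big(\Theta z,\ (\mathrm{Id}-2\Theta-\Theta^2)^{1/2}z\big).$$
Head $h$ is the matched head given by the restrictions of $\Phi$ and $\Psi$ to
$$Z_h=\{z:\ u_h=\tau/\sqrt H,\ \ u_{h'}=0\text{ for every neighbor }h'\text{ of }h\}.$$

Let $\gamma=c_0/H$, with $c_0$ a small absolute constant. Suppose that $\langle A_hx,y-x\rangle\ge1-\gamma$. Lemma 3.2 gives $z\in Z_h$ with $|u_h|\ge1/(2\sqrt H)$, such that $x$ and $y$ are within $\sqrt{2\gamma}$ of $\Phi z$ and $\Psi z$. The singular values of $\Phi$ and $\Psi$ are at least $1/\sqrt2$. So each of $x$ and $y$ determines $z$ up to an error $4\sqrt\gamma<1/(2\sqrt H)$. Therefore no vector can play the role of $x$, or the role of $y$, for two adjacent heads.

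In Lemma 3.4 we have $\eta\le\gamma$. Thus every row, and every column, is active for at most $\alpha(\Gamma)$ heads. Let $N^h$ be the active part of $P^h$, and let $\xi^h,\zeta^h$ be the restrictions of vectors $\xi,\zeta$ to its nonzero rows and columns. By Lemma 3.3 and Cauchy–Schwarz,
$$\sum_h\langle\xi,N^h\zeta\rangle\le e^{\beta/2}\sum_h|\xi^h||\zeta^h|\le\alpha(\Gamma)e^{\beta/2}|\xi||\zeta|.$$
Now (2) gives the upper bound.

For the lower bound, take a maximum independent set. Put $\tau=1/\sqrt2$, put $u_h=\tau/\sqrt H$ on that set and $u_h=0$ on the other vertices, and choose $u_0$ so that $|u|^2=1/2$. Apply Lemma 3.5 with $\mathcal Q=\{\Phi z\}$, $\mathcal K=\{\Psi z\}$, $\delta=0$, and one match for each head of the independent set. Condition 2 holds by the second paragraph of this proof, because $u_h=0$ for the other heads.

Finally, approximating $\alpha(\Gamma)$ within $H^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ (Zuckerman, 2007). ∎

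## 4. Lower Bounds for a Fixed Number of Heads

In Theorem 3.6, two clusters still come within a constant factor of $L$. We now fix the number of heads and make exponentially many clusters interact.

### 4.1 Lifted Games

**Definition 4.1 (Lifted game).** A lifted game consists of:

- a simple bipartite *base graph*, with all left degrees equal to $\Delta_1\ge1$ and all right degrees equal to $\Delta_2\ge1$;
- label sets $\Sigma,\Sigma'$ and a finite vector space $G$ over $\mathbb F_2$;
- for each edge $ij$, with $i$ on the left, a shift $g_{ij}\in G$ and a map $\pi_{ij}:\Sigma\to\Sigma'$.

Its *lift* has an edge between $(i,g)$ and $(j,g+g_{ij})$ for every base edge $ij$ and every $g\in G$. A labeling of the lift satisfies this edge if $\pi_{ij}$ sends the left label to the right label. Let $\mathrm{val}$ be the maximum, over labelings, of the norm of the graph of satisfied edges.

A coloring of the base vertices is *admissible* if the two sides use different colors, no vertex has two neighbors of the same color, and $\pi_{ij}$ depends only on the colors of $i$ and $j$. The vertices of its *pair graph* are the ordered pairs of distinct base vertices of equal color. Two pairs $(i,i')$ and $(j,j')$ are adjacent when $ij$ and $i'j'$ are edges. Let $\mathrm{pair}$ be the norm of this graph.

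The lift has norm $\varrho=\sqrt{\Delta_1\Delta_2}$, so $\mathrm{val}=\varrho$ when the game is satisfiable. In our reduction a token encodes a labeled vertex of the lift. An arbitrary token may instead be spread over several base vertices, and the pair graph bounds the gain from such tokens.

**Theorem 4.2.** Fix a bound on the numbers of colors and labels. From a lifted game with an admissible coloring by $q$ colors, one can compute in polynomial time an integer $R$ of polynomial magnitude and a plain layer with at most $q^2|\Sigma|$ heads such that
$$L\le C_0(\mathrm{val}+\mathrm{pair})\,\beta e^{\beta/2},$$
where $C_0$ is an absolute constant. If the game is satisfiable, then $L\ge\frac15\varrho\,\beta e^{\beta/2}$.

**Proposition 4.3.** There are constants $C>1$ and $\sigma<1$ with the following property. For every fixed $k$, every language in NEXP has a polynomial-time reduction to admissibly colored lifted games with at most $C^k$ colors and labels, and with $\mathrm{pair}\le4\sigma^k\varrho$. Words in the language give satisfiable games. The other words give $\mathrm{val}\le\sigma^k\varrho$.

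These are proved in Appendices B and C.

### 4.2 Hardness in the Mean-Field Regime

**Theorem 4.4.** There are absolute constants $c>0$ and $H_0$ such that, for every fixed $H\ge H_0$, the following problem is NEXP-hard: given an instance with $H$ heads and a rational $T$, distinguish $L\le T$ from $L>H^cT$.

*Proof.* Combine Proposition 4.3 and Theorem 4.2, with $k=\lfloor\log H/(3\log C)\rfloor$, and pad to $H$ heads. Choose $T$ between one and two times $5C_0\sigma^k\varrho\,\beta e^{\beta/2}$. Words outside the language give $L\le T$. Words in the language give $L/T\ge\sigma^{-k}/(50C_0)$, which exceeds $H^c$ for a suitable $c$ and all large $H$. ∎

The time hierarchy theorems turn this into unconditional statements (see Appendix D).

**Corollary 4.5.** For each $H\ge H_0$ there is $c'>0$ such that the following hold for instances with $H$ heads, where $S$ denotes the size of the instance.

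1. No deterministic algorithm approximates $L$ within $H^c$ in time $2^{S^{c'}}$.
2. For infinitely many instances, every sequence $X$ in the ball with at most $2^{S^{c'}}$ distinct tokens satisfies $\|J_X\|\le2H^{-c}L$, whatever its length.

## Conclusion

Knowing the mean-field Lipschitz constant of each head does not make that of the layer accessible. Every efficiently computable estimate loses a power of $H$ in the worst case, and inputs with few clusters can lose a power of $H$ as well.

These results concern worst-case weights, unmasked attention, and the supremum over all lengths. The inputs in our lower bounds have more than $e^{R^2}$ tokens, so sharper multi-head estimates for short sequences remain possible. We have not computed $H_0$ or $c$, and we do not know whether two heads already make constant-factor approximation hard.

## A. Proofs of Sections 2 and 3

### A.1 Proof of Lemma 2.2

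The $W_2$ distance between two empirical measures on $n$ points is $n^{-1/2}$ times the least Frobenius distance over all reorderings. By permutation equivariance, $F$ is $L$-Lipschitz on such measures. This extends to all measures on $B_R$ by density and continuity of $F$.

Conversely, if $Y$ is close enough to $X$, the identity ordering is optimal both for $(X,Y)$ and for $(f(X),f(Y))$. Hence the Jacobian of $f$ at any interior point has norm at most the Lipschitz constant of $F$. ∎

### A.2 Proof of Lemma 3.2

Let $z=z(x)$. Since $\Phi^\top x=(\mathrm{Id}-\Theta)z-\Psi^\top x$, we have $|x-\Phi z|^2=|x|^2-|z|^2+2\langle Ax,x\rangle$. Expanding $|y-\Psi z|^2$ then gives
$$2-2\langle Ax,y-x\rangle=(1-|x|^2)+(1-|y|^2)+|x-\Phi z|^2+|y-\Psi z|^2.$$
The four terms on the right are nonnegative, and under the hypothesis each is at most $2\eta$. So both $|\Psi z|^2=\tau^2+|u|^2$ and $|\Phi z|^2=\tau^2+|u|^2-2\theta(|u|^2-\tau^2)$ equal $1+O(\sqrt\eta)$. The last claim follows. ∎

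### A.3 Proof of Lemma 3.3

The image of $B_1$ under $x\mapsto(\Phi_h^\top x,\Psi^\top x)$ is determined by the Gram matrix of $(\Phi_h,\Psi)$, which does not depend on $h$. Hence the convex set
$$\mathcal C=\{(z_h(x),\Psi^\top x):x\in B_1\}$$
does not depend on $h$. Put $z_s=z_{h(s)}(x_s)$ and $k_s=\Psi^\top x_s$, so that $(z_s,k_s)\in\mathcal C$.

Fix a column $t$, with sum $M$. Let $w_s=P^{h(s)}_{st}/M$, and let $(\bar z,\bar k)\in\mathcal C$ be the average of the $(z_s,k_s)$ with weights $w_s$. Jensen's inequality, in the form of the Gibbs variational principle, gives
$$\log\sum_re^{\beta\langle z_s,k_r\rangle}\ge\beta\langle z_s,\bar k\rangle-\sum_rw_r\log w_r.$$
Therefore
$$\log M+\log w_s\le\beta\langle z_s,k_t-\bar k\rangle+\sum_rw_r\log w_r.$$
Averaging with weights $w_s$ cancels the entropies, and leaves $\log M\le\beta\langle\bar z,k_t-\bar k\rangle$. As $(\bar z,\bar k)\in\mathcal C$, this inner product equals $\langle A_hx,x_t-x\rangle$ for some $x\in B_1$. It is at most $1$ by Lemma 3.2.

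The matrix thus has row sums $1$ and column sums at most $e^\beta$. Schur's test concludes. ∎

### A.4 Proof of Lemma 3.4

Partition $B_1$ into at most $M=(5\beta)^p$ cells of diameter at most $1/\beta$. Let $n_s$ be the number of tokens in the cell of $x_s$, and let $\lambda_s=\beta^{-1}\log n_s$. Call $(h,s,t)$ active if
$$(P^h_{st})^2n_sn_t\ge e^\beta/(HM)^2.$$
Since $\sum_s1/n_s\le M$, the inactive part of each $P^h$ has Frobenius norm at most $e^{\beta/2}/H$.

Keeping only the cell of $x_r$ in the softmax denominator gives $P^h_{st}\le e^{2+\beta\langle A_hx_s,x_t-x_r\rangle}/n_r$. Multiply this bound for two indices $r,r'$. For an active triple, we obtain
$$1-\eta\le\langle A_hx_s,2x_t-x_r-x_{r'}\rangle+\lambda_s+\lambda_t-\lambda_r-\lambda_{r'}.$$
The choice $(r,r')=(s,t)$ gives (a). The choices $(t,t)$ and $(s,s)$, together with Lemma 3.2, give (b). For (c), take $r'=t$. By (a) and Lemma 3.2, $|A_hx_s-x_t|\le\sqrt{2\eta}$, so
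$$\langle A_hx_s,x_t-x_r\rangle\le1-\langle x_t,x_r\rangle+2\sqrt{2\eta}.$$
It remains to note that $\eta+2\sqrt{2\eta}\le4\sqrt\eta$. ∎

### A.5 Proof of Lemma 3.5

Let $X$ contain $\lceil e^\beta\rceil$ copies of each $x\in\mathcal Q$ and one copy of each $y\in\mathcal K$. Perturb each key $y$ in the direction $y$, and leave the queries fixed. The perturbation has norm $\sqrt{|\mathcal K|}$.

Consider the row of (1) at a copy of $x$. Its covariance term vanishes. For a match $(h,x,y)$, head $h$ gives weight $1/2+o(1)$ to $y$, and total weight $1/2+o(1)$ to the copies of $x$. The term of (1) indexed by this match is therefore $\beta\big((y-x)/4+o(1)\big)$. Moreover $\langle x,y\rangle=o(1)$, because $|y-A_hx|\le\sqrt2\,\delta$.

Every other triple has attention weight at most $e^{-\gamma\beta}$, so these triples contribute $o(\beta)$ in total. The component of the row along $-x$ is thus at least $(1/4-o(1))\Delta\beta$. There are at least $e^\beta|\mathcal Q|$ such rows. ∎

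## B. Proof of Theorem 4.2

### B.1 The Layer

By Naor and Naor (1993), one can compute in time polynomial in $\dim G$ a list $g^1,\dots,g^D\in G$ such that
$$\Big|\sum_{l=1}^D(-1)^{g^l\cdot g}\Big|\le D/2\qquad\text{for all }g\ne0.\tag{3}$$
Let $G$ act on $\mathbb R^D$ by $\rho(g)=\mathrm{diag}\big((-1)^{g^l\cdot g}\big)_l$. This action is faithful, so $|G|\le2^D$.

**Addresses.** For a color $c$, let $E_c$ be the Euclidean space of functions from the base vertices of color $c$ to $\mathbb R^D$. For a left color $c$ and a right color $c'$, define $U_{cc'}:E_c\to E_{c'}$ by
$$(U_{cc'}u)(j)=\rho(g_{ij})u(i)$$
if $j$ has a neighbor $i$ of color $c$, and by $0$ otherwise. The edges between two color classes form a matching, so $U_{cc'}$ is a partial isometry. Write $\pi_{cc'}$ for the label map on these edges, chosen arbitrarily if there are none.

**Coordinates.** A *query type* is a pair $\alpha=(c,a)$ of a left color and a left label. A *key type* is a pair $\omega=(c',b)$ of a right color and a right label. Let $\Omega$ be the set of key types. The space $\mathbb R^p$ is the orthogonal sum of:

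- a line with unit vector $e_\alpha$ and a copy $\iota_\alpha E_c$ of $E_c$, for each query type;
- a line with unit vector $e_\omega$ and a copy $\iota_\omega E_{c'}$ of $E_{c'}$, for each key type;
- a line with unit vector $e_c$, for each left color.

Set
$$\theta=\frac1{10|\Omega|},\qquad R=p^{10},\qquad\delta=\beta^{-2/3}.$$
Asymptotic notation refers to $p\to\infty$, with the numbers of colors and labels bounded. We can make $p$ as large as needed by repeating the list (3).

**Heads.** For $\alpha=(c,a)$ and $\omega=(c',b)$, put $\kappa_{\alpha\omega}=(1+\delta)/\sqrt{1-\delta^2}$ if $b=\pi_{cc'}(a)$, and $\kappa_{\alpha\omega}=2/3$ otherwise. For $(\tau,u)\in\mathbb R\times E_c$, define
$$\Phi_\alpha(\tau,u)=\tau\Big(\mu_\alpha e_\alpha+\theta e_c-\theta\sum_\omega\kappa_{\alpha\omega}e_\omega\Big)+\nu\,\iota_\alpha u+\theta\sum_{\omega=(c',b)}\iota_\omega U_{cc'}u.$$
We have $\sum_\omega|U_{cc'}u|^2=|\Sigma'|\Delta_1|u|^2$ and $|\Sigma'|\Delta_1\le|\Omega|$. So there are $\mu_\alpha,\nu\in[0.8,1.1]$ for which
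$$|\Phi_\alpha(\tau,u)|^2=(1+2\theta)\tau^2+(1-2\theta)|u|^2.$$

There is one head $h=(c,c',a)$ for each pair of colors joined by an edge and each $a\in\Sigma$. Let $\alpha=(c,a)$ and $\omega=(c',\pi_{cc'}(a))$. On $Z=\mathbb R\times(\ker U_{cc'})^\perp$, let $\Phi_h$ be the restriction of $\Phi_\alpha$, and let
$$\Psi_h(\tau,u)=\tau\big(\sqrt{1-\delta^2}\,e_\omega+\delta e_c\big)+\iota_\omega U_{cc'}u.$$
Then $\Psi_h$ is an isometry, and
$$\langle\Psi_h(\tau,u),\Phi_h(\tau',u')\rangle=\theta(\langle u,u'\rangle-\tau\tau').$$
So these maps define a matched head. Heads with the same $c$ and $\omega$ share $Z$, $\Theta$ and $\Psi$.

For unit vectors $u\in E_c$ and $v\in E_{c'}$, define the unit vectors
$$x_\alpha(u)=\Phi_\alpha(1,u)/\sqrt2,\qquad y_\omega(v)=(e_\omega+\iota_\omega v)/\sqrt2.$$
For any types $\alpha=(c,a)$ and $\omega=(c',b)$,
$$\langle x_\alpha(u),y_\omega(v)\rangle=\tfrac\theta2\big(\langle U_{cc'}u,v\rangle-\kappa_{\alpha\omega}\big).\tag{4}$$

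### B.2 The Lower Bound

Fix a labeling that satisfies every edge of the lift. The *address* of a vertex $(i,g)$, on either side, is the function equal to $\rho(g)(1,\dots,1)/\sqrt D$ at $i$ and to $0$ elsewhere. By (3), distinct addresses have inner product at most $1/2$. The map $U_{cc'}$ sends the address of a vertex to that of its neighbor of color $c'$, or to $0$ if there is none.

Let $\mathcal Q$ contain $x_\alpha(u)$ for each left vertex of the lift, where $\alpha$ records its color and label and $u$ is its address. Define $\mathcal K$ in the same way on the right, using $y_\omega(v)$. Each edge of the lift gives a match $(h,x,y)$, with $h=(c,c',a)$. We check the conditions of Lemma 3.5 with $\gamma=\theta\delta/2$.

For a match,
$$A_hx=\big(\sqrt{1-\delta^2}\,e_\omega+\delta e_c+\iota_\omega v\big)/\sqrt2.$$
This is a unit vector orthogonal to $x$. Its inner product is at least $1-\delta^2$ with $y$, and at most $3/4$ with every other key. For another query $x'=x_{\alpha'}(u')$, of color $c''$,
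$$\langle A_hx,x'\rangle=\tfrac\theta2\Big(\langle U_{c''c'}u',v\rangle-\sqrt{1-\delta^2}\,\kappa_{\alpha'\omega}+\delta\mathbf 1_{c''=c}\Big).$$
If $x'$ is adjacent to $y$ in the lift, then their labels satisfy the constraint and $c''\ne c$, so this equals $-\gamma$. Otherwise $\langle U_{c''c'}u',v\rangle\le1/2$, and the score is at most $\frac\theta2(\frac12-\frac23+o(1))\le-\gamma$. This proves condition 1.

Now suppose that $\langle A_hx,y-x\rangle>1-\gamma$, with $x=x_\alpha(u)\in\mathcal Q$ and $y\in\mathcal K$. By Lemma 3.2, $x$ and $y$ are within $o(1)$ of $\Phi_hz$ and $\Psi_hz$ for some $z$. The $e_\alpha$-coordinate of $x$ forces $h$ to have query type $\alpha$. It follows that $z=(1,u)/\sqrt2+o(1)$. An address either belongs to $(\ker U_{cc'})^\perp$ or is orthogonal to it, so $u$ belongs to it. Hence $y$ is within $o(1)$ of the key matched to $x$ by $h$, and must be that key. This proves condition 2.

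Finally, $\beta\delta^2\to0$ and $\log(|\mathcal Q|+|\mathcal K|)=O(p)$, while $\gamma\beta=\theta p^{20/3}/2$. Each query has $\Delta_1$ matches, and $\Delta_1\sqrt{|\mathcal Q|/|\mathcal K|}=\varrho$. Lemma 3.5 gives the lower bound.

### B.3 The Upper Bound

Let $X\in B_1^n$ be arbitrary, and apply Lemma 3.4. Since $\mathrm{val}\ge1$, it suffices by (2) to bound the norm of the active part of $\sum_hP^h$ by an absolute constant times $(\mathrm{val}+\mathrm{pair})e^{\beta/2}$. Put $\varepsilon=\sqrt\eta/\theta+\delta=O(p^{-9})$.

**Step 1: one sign and one level.** For an active triple, property (a) and Lemma 3.2 show that $(x_s,x_t)$ is within $O(\varepsilon)$ of
$$\pm\big(x_\alpha(u),\ y_\omega(U_{cc'}u)\big).$$
Here $\alpha,\omega$ are the types of the head, and $u$ is a unit vector of $(\ker U_{cc'})^\perp$. Separating the two signs costs a factor $2$. Negating all tokens changes no attention weight, so we treat the sign $+$.

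Next, group the rows according to $\lfloor\lambda_s/\eta\rfloor$. By (b), each column is active in at most three groups. Restricting to one group therefore costs a factor $\sqrt3$. Let $N$ be the resulting matrix, with its zero rows and columns deleted. By (c),
$$\langle x_s,x_t\rangle\le5\sqrt\eta\quad\text{for every row }s\text{ and every column }t\text{ of }N,\tag{5}$$
whether or not $N_{st}=0$.

The coordinates $e_\alpha$ determine a unique type $\alpha_s=(c_s,a_s)$ for each row. Choose a unit vector $u_s$ with $x_s=x_{\alpha_s}(u_s)+O(\varepsilon)$. It is unique up to $O(\varepsilon)$. Likewise, each column has a type $(c'_t,b_t)$ and a unit vector $v_t$. If $N_{st}\ne0$, this entry comes from the single head $(c_s,c'_t,a_s)$, and
$$b_t=\pi_{c_sc'_t}(a_s),\qquad|U_{c_sc'_t}u_s-v_t|=O(\varepsilon).\tag{6}$$

The block of $N$ with row color $c$ and column color $c'$ is block diagonal, with one block for each label $b$. Lemma 3.3 applies to each of them. Hence
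$$\text{each color block of }N\text{ has norm at most }e^{\beta/2}.\tag{7}$$

Call a row *spread* if $\max_i|u_s(i)|\le0.99$, and *localized* otherwise. We bound $\langle\xi,N\zeta\rangle$ for nonnegative vectors $\xi,\zeta$, treating the two kinds of rows separately.

**Step 2: spread rows.** Let $\xi$ be supported on spread rows. Suppose that $s$ is spread and $N_{st}\neq0$. Put $w_{ij}=|u_s(i)||v_t(j)|$ on the matching between their colors. By (6), $\sum w_{ij}\ge1-o(1)$, while $\sum w_{ij}^2\le0.99^2$. Summing over the edges of the pair graph, we get
$$\sum_{(i,i')\sim(j,j')}w_{ij}w_{i'j'}=\Big(\sum w_{ij}\Big)^2-\sum w_{ij}^2\ge\frac1{100}.$$
Extend $u_s$ and $v_t$ by zero outside their color classes, and define
$$\mathsf X(i,i')^2=\sum_s\xi_s^2|u_s(i)|^2|u_s(i')|^2,\qquad\mathsf Y(j,j')^2=\sum_t\zeta_t^2|v_t(j)|^2|v_t(j')|^2.$$
Then $|\mathsf X|\le|\xi|$ and $|\mathsf Y|\le|\zeta|$. Insert the lower bound above into $\sum_{s,t}\xi_sN_{st}\zeta_t$, and use (7) for each edge of the pair graph:
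$$\langle\xi,N\zeta\rangle\le100\,e^{\beta/2}\sum_{(i,i')\sim(j,j')}\mathsf X(i,i')\mathsf Y(j,j')\le100\,e^{\beta/2}\,\mathrm{pair}\,|\xi||\zeta|.$$

**Step 3: localized rows.** Now keep only the localized rows and the columns they meet. Each row has a unique vertex $i_s$ with $|u_s(i_s)|>0.99$. By (6), each column has a unique vertex $j_t$ with $|v_t(j_t)|>0.98$, and $i_sj_t$ is a base edge whenever $N_{st}\ne0$.

Let $\mathcal B_s$ and $\mathcal B'_t$ be the axis-parallel cubes of diameter $1/100$ in $\mathbb R^D$, centered at $u_s(i_s)$ and $v_t(j_t)$. Normalize Lebesgue measure so that they have volume $1$. If $N_{st}\ne0$, then (6) shows that $\rho(g_{i_sj_t})\mathcal B_s\cap\mathcal B'_t$ has volume $1-O(\varepsilon D^{3/2})\ge1/2$. Define
$$\mathsf X(i,w)^2=\sum_{s:\,i_s=i,\ w\in\mathcal B_s}\xi_s^2,\qquad\mathsf Y(j,w)^2=\sum_{t:\,j_t=j,\ w\in\mathcal B'_t}\zeta_t^2.$$
Use the volume bound, then (7), and then the invariance of Lebesgue measure under $G$:
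$$\langle\xi,N\zeta\rangle\le\frac{2e^{\beta/2}}{|G|}\int\sum_{ij}\sum_{g\in G}\mathsf X\big(i,\rho(g)w\big)\,\mathsf Y\big(j,\rho(g+g_{ij})w\big)\,dw.\tag{8}$$

Fix $w$. Label each left vertex $(i,g)$ of the lift by $a_s$, for some row $s$ contributing to $\mathsf X(i,\rho(g)w)$. Label the right vertices in the same way by $b_t$. Where nothing contributes, choose any label.

We claim that every edge giving a nonzero term in (8) is satisfied. Let $s,t$ be the indices chosen at its endpoints. The cubes give $|\rho(g_{ij})u_s(i)-v_t(j)|\le0.01$, so
$$\langle U_{c_sc'_t}u_s,v_t\rangle\ge\frac{0.99^2+0.98^2-0.01^2}{2}-\sqrt{(1-0.99^2)(1-0.98^2)}>0.9.$$
If the edge were violated, (4) would give $\langle x_s,x_t\rangle\ge\frac\theta2(0.9-\frac23)-o(1)$. This contradicts (5).

The double sum in (8) is therefore at most
$$\mathrm{val}\,\Big(\sum_{i,g}\mathsf X(i,\rho(g)w)^2\Big)^{1/2}\Big(\sum_{j,g}\mathsf Y(j,\rho(g)w)^2\Big)^{1/2}.$$
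The two sums integrate to $|G||\xi|^2$ and $|G||\zeta|^2$. By Cauchy–Schwarz, $\langle\xi,N\zeta\rangle\le2e^{\beta/2}\,\mathrm{val}\,|\xi||\zeta|$.

Collecting the three steps,
$$\Big\|\sum_hP^h\Big\|\le e^{\beta/2}\Big(1+2\sqrt3\,(100\,\mathrm{pair}+2\,\mathrm{val})\Big).\qquad∎$$

## C. Proof of Proposition 4.3

A *symmetric constraint graph* is described by a finite vector space $G$ over $\mathbb F_2$ and a directed base multigraph. Each base edge $(i,j)$ carries a shift $g_0$ and a binary constraint, imposed on the variables $(i,g)$ and $(j,g+g_0)$ for every $g\in G$. Labelings need not be invariant under $G$. We write $\mathrm{unsat}$ for the least fraction of violated constraints.

### C.1 An Inverse-Polynomial Gap

We use the following form of the axis-parallel test (Babai et al., 1991; Feige et al., 1996).

**Lemma C.1.** Let $\mathbb F$ be a field of size $q\ge4mr$, and let $\phi:\mathbb F^m\to\mathbb F$. Call an axis-parallel line *bad* if $\phi$ is not a polynomial of degree at most $r$ on it. Let $\varepsilon$ be the sum, over the $m$ directions, of the fraction of bad lines. If $\varepsilon\le(1-r/q)^m/(2r+4)$, then $\phi$ differs from a polynomial of individual degree at most $r$ on at most a fraction $\varepsilon$ of the points.

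*Proof.* The case $m=1$ is clear. For $m>1$, the best $r+1$ slices $\{z_m=t\}$ have parameter at most $\varepsilon/(1-r/q)$. Apply the induction hypothesis to them, and interpolate in $z_m$. The resulting polynomial equals $\phi$ on every good line in direction $m$ that avoids the errors in these slices. Its error set thus has density
$$\xi\le\varepsilon+\frac{(r+1)\varepsilon}{1-r/q}\le\frac12.$$
On any good line, the error set is empty or has density at least $1-r/q$. The Efron–Stein inequality gives $\xi(1-\xi)\le\varepsilon/4+(mr/q)\xi$. Hence $\xi\le\varepsilon$. ∎

The following problem is NEXP-complete (Babai et al., 1991, Proposition 4.2). Given a Boolean formula $B$, decide whether some Boolean function $a$ makes $B(z,a(b_1),a(b_2),a(b_3))$ true for every $z=(b_0,b_1,b_2,b_3)\in\{0,1\}^m$.

Call the last three arguments $t_1,t_2,t_3$. After adding the conditions $b_1=b_l\Rightarrow t_1=t_l$ to $B$, we may allow three separate functions $a_l(b_l)$. Let $\phi_0(z,t)$ be the arithmetization of $\neg B$ over $\mathbb F_2$, and let $\phi_l=t_l^2-t_l$ for $l=1,2,3$. Let $r\ge2$ bound their total degrees. Take $\mathbb F$ of characteristic $2$ and of size between $100mr^2$ and $200mr^2$, and put $G=\mathbb F^m$.

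The unknowns are functions $Z_i$, $a_1,a_2,a_3$ and $h_{li}$ from $G$ to $\mathbb F$, where $1\le i\le m$ and $0\le l\le3$. The test at $z\in G$ checks that:

1. every function has degree at most $r$ on the $m$ axis-parallel lines through $z$;
2. for all $t\in\mathbb F$ and all $i,j$, we have $Z_i(z+te_j)=Z_i(z)+t\mathbf 1_{i=j}$, and $a_l(z+te_j)=a_l(z)$ whenever $j$ lies outside the block $b_l$;
3. $\phi_l(Z(z),a(z))=\sum_i(Z_i(z)^2-Z_i(z))\,h_{li}(z)$ for $0\le l\le3$.

The test is one circuit of polynomial size, independent of $z$, which reads values at fixed offsets from $z$.

If a solution exists, take $Z(z)=z$ and the multilinear extensions of the $a_l$. Division by the polynomials $z_i^2-z_i$ provides the $h_{li}$, and every test passes.

Conversely, suppose that the fraction of rejecting points is below a sufficiently small inverse polynomial. By Lemma C.1, we can replace all functions by polynomials of individual degree at most $r$, so that each identity in checks 2 and 3 still holds for more than half of the points $z$. These identities have degree at most $3mr^2$, so they hold everywhere by the Schwartz–Zippel lemma. Then $Z(z)=z+z_0$ for some $z_0$, and $a_l$ depends only on $b_l$. By check 3, the functions $a_l(\cdot-z_0)$ restrict to a Boolean solution on $\{0,1\}^m$.

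Finally, write field elements in bits. For each $z$ and each gate of the circuit, add a variable that records the inputs and output of the gate. Binary constraints enforce consistent wires, correct gates and acceptance. Each rejecting $z$ violates at least one of its constraints. We obtain a symmetric constraint graph with constant alphabet and polynomial base size, which is either satisfiable or has $\mathrm{unsat}\ge1/\mathrm{poly}$.

### C.2 A Constant Gap

Dinur (2007, Lemmas 1.6–1.8 and Section 4) analyzes four operations. Each preserves satisfiability and multiplies the size by at most a constant.

1. *Degree reduction* replaces a vertex by one copy per incident edge, with equality constraints along an expander on the copies. The result is regular of constant degree, and $\mathrm{unsat}$ drops by at most an absolute factor.
2. *Expanderization* adds trivial constraints along loops and along a constant-degree expander. The result is an expander, and $\mathrm{unsat}$ drops by at most a constant factor.
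3. *Powering* gives each vertex a label describing its neighborhood of radius $\lceil t/2\rceil$, and has one constraint for each walk of length $t$. After the first two steps, it yields a gap of at least $c_1\sqrt t\min(\mathrm{unsat},1/t)$, with $c_1>0$ independent of $t$.
4. *Composition* encodes labels in bits and replaces each edge by a gadget determined by its constraint. It restores a fixed alphabet, and $\mathrm{unsat}$ drops by at most an absolute factor.

For a large constant $t$, one round doubles $\mathrm{unsat}$, until it reaches a constant.

Operations 1, 3 and 4 can be performed on the base. Order the edges at each vertex, and the vertices of each neighborhood, in the same way at all translates. The new variables and constraints are then translates of one another. In operation 3, whether two walks have the same endpoint is decided by adding their shifts.

For operation 2 we need a symmetric expander, and we use a replacement product (Reingold et al., 2002). Taking disjoint copies if necessary, assume that the base has at least $D$ vertices. Put a constant-degree expander with zero shifts on these vertices. Add one base loop at each vertex, with shifts cycling through the list (3).

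Decompose functions on the lift according to the characters of $G$. For the trivial character, the Laplacian is that of the base expander. For any other character, its quadratic form gains a term $4\sum_{i\in I}\phi(i)^2$, where by (3) the set $I$ contains at least one eighth of the base vertices. This term controls the constant component of $\phi$, and the base expander controls the rest. So the lift has a constant spectral gap.

Logarithmically many rounds now give a constant gap, with a base of polynomial size. Apply operations 1 and 2 once more. Then make the following adjustment, to remove base loops and empty constraints.

Replace each variable $v$ by $v_0,v_1$, joined by an equality constraint. Impose each old constraint on $(v,w)$ on both $(v_0,w_1)$ and $(v_1,w_0)$. Add a symbol $\bot$, and allow the pair $(\bot,\bot)$ on these old constraints only. If the labels of the copies $v_0,w_0$, with $\bot$ replaced by a fixed old symbol, violate the old constraint on $(v,w)$, then $(v_0,w_1)$ or $(w_0,w_1)$ is violated. So the gap remains constant. Each adjacency eigenvalue $\lambda$ becomes $\pm(\lambda+1)$, so the second largest eigenvalue remains bounded away from the degree.

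In summary, there are constants $d_0\ge2$ and $\gamma>0$, and a fixed alphabet $\Sigma_0$, such that the final graph is $d_0$-regular, has second largest eigenvalue at most $(1-\gamma)d_0$, and is either satisfiable or has $\mathrm{unsat}\ge\gamma$. Its base has no loops and can be made as large as we wish. None of its constraints is empty.

### C.3 A Small Spectral Value

Form a lifted game whose left vertices are the constraints and whose right vertices are the variables. A left label specifies a satisfying pair, through a surjection from $\Sigma_0^2$. The maps $\pi_{ij}$ read the two entries of this pair.

The lift has degrees $2$ and $d_0$, and norm $\varrho_0=\sqrt{2d_0}$. If $M$ is its matrix from left to right, then $MM^\top$ is $d_0\,\mathrm{Id}$ plus the adjacency matrix of the constraint graph. So the second singular value of $M$ is at most $\sigma_0\varrho_0$, where $\sigma_0^2=1-\gamma/2$.

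We follow Dinur and Steurer (2014). For a function $\psi(u,a)$ of a left vertex and a left label, put
$$(\mathsf P\psi)(v,b)=\sum_{u\sim v}\ \sum_{a:\,\pi_{uv}(a)=b}\psi(u,a),\qquad(\mathsf T\psi)(u)=\sum_a\psi(u,a).$$
If $\mathrm{unsat}\ge\gamma$, we claim that for some constant $\sigma_1<1$,
$$|\mathsf P\psi|\le\sigma_1\varrho_0|\mathsf T\psi|\qquad\text{for all }\psi\ge0.\tag{9}$$

By convexity, we may assume that $\psi(u,a)=\phi(u)\mathbf 1_{a=a(u)}$, with $\phi\ge0$ and $|\phi|=1$. Let $t$ be the norm of the component of $\phi$ orthogonal to the constants. First,
$$|\mathsf P\psi|\le|M\phi|\le\varrho_0\sqrt{1-(1-\sigma_0^2)t^2}.$$
Second, let $n(v,b)$ count the neighbors of $v$ whose label projects to $b$, and let $m$ be the number of left vertices. The plurality labeling violates at least $\gamma m$ constraints, and each of them disagrees with it at some endpoint. Hence
$$\sum_{v,b}n(v,b)^2\le d_0\sum_v\max_bn(v,b)\le d_0(2-\gamma)m.$$
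So the linear map $\phi\mapsto\mathsf P\psi$, whose norm is at most $\varrho_0$, sends the constant unit vector to a vector of norm at most $\sigma_0\varrho_0$. This gives $|\mathsf P\psi|\le\varrho_0(\sigma_0+t)$. The smaller of the two bounds proves (9).

Now take the $k$-fold product game. Its base is the $k$-th tensor power of the base graph, its group is $G^k$, and its shifts and label maps act coordinatewise. It has $\varrho=\varrho_0^k$, and it is satisfiable if the original game is. When $\mathrm{unsat}\ge\gamma$, applying (9) in one coordinate at a time gives
$$|\mathsf P^{\otimes k}\psi|\le\sigma_1^k\varrho\,|\mathsf T^{\otimes k}\psi|\qquad\text{for all }\psi\ge0.$$
Take $\psi$ supported on a left labeling, and keep only the output coordinates selected by a right labeling. This shows that $\mathrm{val}\le\sigma_1^k\varrho$.

### C.4 The Coloring

Before taking the product, color the base greedily so that vertices at distance two get different colors, with separate colors for the two sides. Refine each left color by recording the colors of the two neighbors, together with the corresponding label maps. This coloring is admissible and has a bounded number of colors. Its $k$-fold product is admissible for the product game, and so is every refinement of that product.

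Let $\mathcal V$ be the vertex set of the product base. Put $\Delta=d_0^k$ and $\ell=2\lceil\log_2|\mathcal V|\rceil$, and let $\varepsilon>0$ be a small constant.

The original base is a quotient of its lift, so it also has second singular value at most $\sigma_0\varrho_0$. If it is large enough in terms of $k$, any $\ell$ of its vertices induce a graph of norm at most $\sigma_2\varrho_0$, where $\sigma_2=(1+\sigma_0)/2$. A subset of $\mathcal V$ lies in the product of its projections. Hence any $\ell$ vertices of $\mathcal V$ induce a graph of norm at most $\sigma_2^k\varrho$.

Refine the coloring by independent uniform colors from a set of size $q=\lceil(2\Delta^2)^{2/\varepsilon}\rceil+1$. Consider two walks of length $\ell$ that occupy different vertices at every time, the first of which visits more than $\varepsilon\ell$ vertices. For their colors to agree at all times, at least $\varepsilon\ell/2$ independent equalities must hold. This has probability at most $q^{-\varepsilon\ell/2}$.

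There are at most $|\mathcal V|^2\Delta^{2\ell}\le(2\Delta^2)^\ell$ such pairs of walks. So some refinement avoids all these events. For fixed $k$ their number is polynomial, and the method of conditional expectations finds such a refinement in polynomial time.

We now count the walks of length $\ell$ in the pair graph. The first component of such a walk visits at most $\varepsilon\ell$ vertices. By traversing a spanning tree, we see that the visited set is the trace of a walk of length $\lfloor2\varepsilon\ell\rfloor$. So there are at most $|\mathcal V|\Delta^{2\varepsilon\ell}$ possible sets. Each contains at most $\ell(\sigma_2^k\varrho)^\ell$ walks of length $\ell$. By admissibility, the second component is then determined by its starting point. Since $\ell$ is even,
$$\mathrm{pair}^\ell\le|\mathcal V|^2\,\ell\,\Delta^{2\varepsilon\ell}(\sigma_2^k\varrho)^\ell\le\big(4(d_0^{2\varepsilon}\sigma_2)^k\varrho\big)^\ell.$$

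Choose $\varepsilon$ with $d_0^{2\varepsilon}\sigma_2<1$, and set $\sigma=\max(\sigma_1,d_0^{2\varepsilon}\sigma_2)$. The numbers of colors and labels are at most $C^k$ for an absolute constant $C$. ∎

## D. Proof of Corollary 4.5

The reduction of Theorem 4.4 maps a word of length $m$ to an instance of size polynomial in $m$. By padding, we may assume that this size is at least $m$.

For part 1, apply the reduction to a language that is decidable in deterministic time $2^{m^2}$ but not in time $O(2^m)$. For small $c'$, the proposed algorithm would decide it in time $O(2^m)$.

For part 2, let $X$ have distinct tokens $x_1,\dots,x_r$ with frequencies $a_1,\dots,a_r$. By (1), the Jacobian preserves the perturbations that are constant on each cluster, and also those that sum to zero on each cluster. On the second space its norm is at most $2\beta H$, which is less than $T$. On the first, in an orthonormal basis, its $(s,t)$ block is
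$$\sum_h\left[\frac{\sqrt{a_sa_t}\,e^{\beta\langle A_hx_s,x_t\rangle}}{\sum_{t'}a_{t'}e^{\beta\langle A_hx_s,x_{t'}\rangle}}\Big(\mathrm{Id}+\beta(x_t-m^h_s)(A_hx_s)^\top\Big)+\mathbf 1_{s=t}\,\beta\,\mathrm{Var}^h_sA_h\right].$$
The denominators are at least $e^{-2\beta}$. Hence rounding the tokens within the ball, and the frequencies within the simplex, to $\mathrm{poly}(S,\log r)$ bits changes the norm by less than $T/4$. Rational frequencies are realized by an actual sequence. Consequently, if $\|J_X\|>2T$, a nondeterministic machine can guess the rounded data and a test vector, and certify $L>T$ in time $\mathrm{poly}(S,r)$.

By Seiferas et al. (1978), some language is decidable in nondeterministic time $2^{m^2}$ but not in nondeterministic time $O(2^m)$. Apply the reduction to it. If part 2 failed, then all but finitely many words of this language would give instances having an input $X$ with $r\le2^{S^{c'}}$ and
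$$\|J_X\|>2H^{-c}L>2T.$$
Words outside the language have no certificate, since they give $L\le T$. For small $c'$, the language would then be decidable in nondeterministic time $O(2^m)$, a contradiction. ∎
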